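# Persistence of Local Optimal Points in Non-Convex Smooth Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isolated local minimizer, however degenerate, cannot be removed by a small change of the objective. We ask whether the local solutions of a zero-sum game behave in the same way. The *radius* of a solution measures how much curvature a perturbation with arbitrarily small gradient needs in order to remove all nearby solutions of the same type. We compute it exactly at every isolated stationary point. With $\alpha=\lambda_{\min}(\partial^2_{xx}f)$ and $\beta=\lambda_{\min}(-\partial^2_{yy}f)$, the radii of local minimax, local maximin, local saddle and local robust points are $\beta$, $\alpha$, $\min\{\alpha,\beta\}$ and $\max\{\alpha,\beta,0\}$. In analytic games, every isolated local minimax point with singular $\partial^2_{yy}f$ can be removed by a polynomial that is small with any prescribed number of derivatives. A linear perturbation can even leave no stationary point nearby, and we determine exactly which Hessians allow this. Consequently, there is a quartic game whose local minimax point is not asymptotically stable for any continuous algorithm whose fixed points are stationary.

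## 1 Introduction

In a smooth zero-sum game, one player chooses $x$ to minimize $f(x,y)$ and the other chooses $y$ to maximize it. Without convexity one looks for local solutions, and several definitions compete. Local saddle points describe simultaneous play. The local minimax points of Jin et al. (2020) describe sequential play. Zhang, Poupart and Yu (2022) expressed both through local envelope functions and introduced the larger class of local robust points. They also gave optimality conditions for *degenerate* local minimax points, where $\partial^2_{yy}f$ is singular. Degenerate points have since received finer optimality conditions (Ma et al., 2023) and dedicated algorithms (Chae et al., 2024; Hu and Simchi-Levi, 2026; Chen et al., 2026).

In applications the payoff is estimated, regularized or rounded. This suggests a test for each definition:

> *If a game has a local optimal point, must nearby games have one nearby, and how large a perturbation does it take to remove it?*

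The known answers assume non-degeneracy. Solutions that satisfy the strict second-order conditions persist under small smooth perturbations. This was shown by Mazumdar and Ratliff (2020) for saddle points, by Fiez et al. (2020) for local minimax points, and by Dai and Zhang (2021) with constraints. These results rest on the implicit function theorem and do not tell us what happens when its hypothesis fails. Genericity does not settle the matter either: the minimizer of $x^4$ is non-generic, yet every nearby function has a minimizer close to it. We answer the following questions.

- *How large a perturbation does a solution survive?* Theorem 3.1 gives the exact threshold for all four solution concepts, with no non-degeneracy assumption. For local minimax points it depends on $\partial^2_{yy}f$ alone. Local robust points that are neither minimax nor maximin have threshold zero.
- *Does control of higher derivatives rescue degenerate points?* In analytic games it rescues no isolated one (Theorem 4.2), although some survive every small quadratic perturbation.
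- *Does at least a stationary point survive?* Not always. Theorem 5.4 lists the Hessians that guarantee it and gives a counterexample for every other Hessian with $\partial^2_{yy}f\preceq0$.
- *What follows for algorithms?* A continuous algorithm that is stable at an isolated degenerate local minimax point of an analytic game is trapped away from all local minimax points in some nearby games (Theorem 6.2).

| Topic | Statement | Reference |
|---|---|---|
| Radius | exact radius of the four types of solution | Theorem 3.1 |
| | removal of all solutions from a compact set | Theorem 3.2 |
| Degenerate points | removal by small polynomials | Theorem 4.2 |
| Stationarity | a local minimax point that vanishes altogether | Example 5.1 |
| | a continuous response prevents vanishing | Proposition 5.3 |
| | classification of Hessians | Theorem 5.4 |
| Algorithms | limits of continuous algorithms | Theorem 6.2 |

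Our radius is modeled on the radius of metric regularity (Dontchev et al., 2003), and the term "essential" follows Wu and Jiang (1962). The theorems are proved in the appendices.

**Notation.** We write $z=(x,y)\in\mathbb R^n\times\mathbb R^m=\mathbb R^d$ with $n,m\ge1$. Games are unconstrained and at least $\mathcal C^2$. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. At a given point,
$$
H=\nabla^2f=\begin{bmatrix}A&C\\ C^\top&B\end{bmatrix},\qquad \alpha=\lambda_{\min}(A),\qquad \beta=\lambda_{\min}(-B),\qquad S=A-CB^\dagger C^\top ,
$$
where $B^\dagger$ is the pseudoinverse. *Isolated* always means isolated among stationary points.

## 2 Local optimal points

We use the definitions of Zhang et al. (2022). Fix arbitrary norms on $\mathbb R^n$ and $\mathbb R^m$, and let $\mathcal N(\cdot,\epsilon)$ denote their closed balls.

**Definition 2.1 (four types of local optimal point).** Given $z^*=(x^*,y^*)$ and $\epsilon\ge0$, put
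$$
\bar f_\epsilon(x)=\max_{y\in\mathcal N(y^*,\epsilon)}f(x,y),\qquad \underline f_\epsilon(y)=\min_{x\in\mathcal N(x^*,\epsilon)}f(x,y).
$$
The point $z^*$ is a *local robust point* (LRP) if there are non-negative sequences $\epsilon_i,\epsilon_i'\to0$ such that $x^*$ locally minimizes each $\bar f_{\epsilon_i}$ and $y^*$ locally maximizes each $\underline f_{\epsilon_i'}$. It is

- *local minimax* if we can take $\epsilon_i>0=\epsilon_i'$ for all $i$;
- *local maximin* if we can take $\epsilon_i=0<\epsilon_i'$ for all $i$;
- *local saddle* if we can take $\epsilon_i=\epsilon_i'=0$ for all $i$.

**Proposition 2.2 (known properties; Zhang et al., 2022, Section 3.1 and Theorem F.6).**

1. Local saddle points are both local minimax and local maximin. Every LRP is stationary.
2. The point $z^*$ is local minimax iff $y^*$ locally maximizes $f(x^*,\cdot)$ and, for every $\epsilon>0$, each $x$ close enough to $x^*$ has a response $y$ with $|y-y^*|\le\epsilon$ and $f(x,y)\ge f(z^*)$.
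3. Let $B$ be invertible at a stationary point $z^*$, and let $y(x)$ solve $\partial_yf=0$ near $z^*$. Then $z^*$ is local minimax iff $B\prec0$ and $x^*$ locally minimizes the *total function* $f(x,y(x))$. In that case $S\succeq0$.

By part 1, an LRP with $\beta>0$ is local minimax: either all $\epsilon_i$ are positive, or the point is a local saddle. Likewise, an LRP with $\alpha>0$ is local maximin.

A perturbation with a large gradient simply moves a solution elsewhere. We therefore keep the gradient small and measure curvature.

**Definition 2.3 (radius).** Let $\mathcal T$ be one of the four types and let $z^*$ be a $\mathcal T$-point of $f$. We say that $z^*$ *withstands* $\rho>0$ if, for every neighborhood $U$ of $z^*$, there is $\delta>0$ such that $f+h$ has a $\mathcal T$-point in $U$ whenever
$$
h\in\mathcal C^2(\mathbb R^d),\qquad \sup|\nabla h|\le\delta,\qquad \sup\|\nabla^2h\|\le\rho. \tag{2.1}
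$$
The *$\mathcal T$-radius* of $z^*$ is the supremum of these $\rho$, or $0$ if there are none.

For an isolated local minimizer, the analogous radius is infinite.

## 3 The radius of a local optimal point

At any point, define $\kappa_{\mathcal T}$ as follows.

| $\mathcal T$ | local minimax | local maximin | local saddle | LRP |
|---|---|---|---|---|
| $\kappa_{\mathcal T}$ | $\beta$ | $\alpha$ | $\min\{\alpha,\beta\}$ | $\max\{\alpha,\beta,0\}$ |

**Theorem 3.1 (radius theorem).** *The $\mathcal T$-radius of an isolated $\mathcal T$-point $z^*$ of a $\mathcal C^2$ game equals $\kappa_{\mathcal T}(z^*)$.*

The upper bound is a special case of a statement that does not need isolation.

**Theorem 3.2 (removal from a compact set).** *Let $K$ be compact and $\rho>0$. Suppose that $\kappa_{\mathcal T}<\rho$ at every stationary point of $f$ in $K$. Then for every $\delta>0$ there is $h$ satisfying (2.1) such that $f+h$ has no $\mathcal T$-point in $K$.*

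Spoiling the second-order condition at one point is easy, but doing so can create new solutions next to it. The proof avoids this by moving each Hessian along a path of invertible matrices.

**Example 3.3 (the radius is not governed by the conditioning of $H$).** As a local minimax point, the origin has radius $2$ for $x^4-y^2$, where $H$ is singular. It has radius $0$ for $xy$, where $H$ is orthogonal. It also has radius $0$ for the strictly convex-concave game $x^2-y^4$. Indeed, for $s\ne0$ the only stationary point of $(x+sy)^2-y^4$ has $B=2s^2>0$.

The set of LRPs depends on the chosen norms (Zhang et al., 2022, Example F.4). The persistent ones do not.

**Corollary 3.4 (persistent LRPs are sequential solutions).** *For any choice of norms, an isolated LRP has positive LRP-radius iff it is local minimax with $B\prec0$ or local maximin with $A\succ0$.*

For instance, the origin is an LRP of $-x^2+xy+y^2$ (Zhang et al., 2022, Example F.3). After adding $ty^3$ with $t>0$, the envelope $\bar f_\epsilon$ has slope $\epsilon$ at $0$, and the origin is no longer an LRP.

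**Remark 3.5 (followers with a continuous symmetry).** Suppose that $V(y)^\top\partial_yf\equiv0$ for a $\mathcal C^1$ vector field $V$ that does not vanish on $K$, as happens when the follower's parameters have a rescaling symmetry. Differentiating at a stationary point gives $BV=0$, so $\beta\le0$. By Theorem 3.2, an arbitrarily $\mathcal C^2$-small perturbation removes every local minimax point from $K$.

## 4 Polynomial perturbations of degenerate points

The perturbations in Theorem 3.2 may have very large third derivatives. We now ask whether a degenerate point persists when higher derivatives are also small. Adding $t|y|^2$ does not decide this, since it can replace one solution by several. In fact no quadratic perturbation need work.

**Example 4.1 (a degenerate point that survives all small quadratic perturbations).** Take $f=xy^2+x^2$, from Example 3.26 of Zhang et al. (2022). Add a small quadratic polynomial and translate $x$ and $y$ slightly. Up to a constant, the result is $xy^2+ax^2+bx+cy$, with $a$ near $1$ and $b,c$ near $0$.

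If $c\ne0$, the total function $ax^2+bx+c^2/(4|x|)$ has a minimizer on $x<0$. This gives a local minimax point with $y^2=c^2/(4x^2)=2a|x|-b$, which tends to the origin as $b,c\to0$. If $c=0$, there is a local saddle at $(-b/(2a),0)$ when $b>0$, and at $(0,\sqrt{-b})$ when $b\le0$.

This point is removed by the change of variables $f(x+sy,y)$. That device fails in turn for $-x^4+6x^2y^2-y^4$, which after any small linear change of variables stays negative on $x=0$ and positive on $y=x$, away from the origin. Nevertheless, some perturbation always works.

**Theorem 4.2 (degenerate points can be removed by small polynomials).** *Let $f$ be real analytic near an isolated stationary point $z^*$ at which $B$ is not negative definite. There is a closed ball $K$ centered at $z^*$ with the following property. For every $k\ge2$ and $\eta>0$ there is a polynomial $h$ with $\|h\|_{\mathcal C^k(K)}<\eta$ such that $f+h$, and every game sufficiently $\mathcal C^2(K)$-close to it, has no local minimax point in $K$.*

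Together with Theorem 3.1, this gives one criterion for all $k\ge2$: an isolated local minimax point of an analytic game persists under $\mathcal C^k$-small perturbations iff $\partial^2_{yy}f\prec0$.

In the hardest case the proof adds the penalty $t|x-x^*|^2/2$. Along a branch of non-degenerate local minimax points, $|x-x^*|$ cannot grow with $t$, as in classical penalty methods (Fiacco and McCormick, 1968). The stationary points created by the penalty, however, move away from $x^*$ as $t$ grows. This conflict lets us exclude all of them at once.

## 5 Persistence as a stationary point

In Example 3.3 the solution survives as a stationary point. Even this can fail.

**Example 5.1 (a local minimax point that vanishes altogether).** Let
$$
f(x_1,x_2,y)=x_1y+x_2y^2-y^4-x_2^3 .
$$
Then $f(0,0,y)=-y^4$. Let $x\ne0$ be small. If $x_2>0$, take $y=\pm\sqrt{x_2/2}$ with $x_1y\ge0$, which gives $f\ge x_2^2/4-x_2^3>0$. If $x_2\le0$, take $y=x_1$, which gives $f=x_1^2(1+x_2-x_1^2)+|x_2|^3>0$. So the origin is local minimax, with strict inequalities for both players.

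The stationarity equations of $f-tx_2$ reduce to $y=0$, $x_1=0$ and $3x_2^2+t=0$. The origin is the only stationary point for $t=0$, and there is none for $t>0$.

**Definition 5.2 (essential point).** A stationary point $z^*$ is *essential* if for every neighborhood $U$ of $z^*$ there is $\delta>0$ such that $f+h$ has a stationary point in $U$ whenever $h\in\mathcal C^2$ and $\sup|\nabla h|\le\delta$.

The response in Example 5.1 jumps when $x_1$ changes sign with $x_2>0$. Such a discontinuity is necessary.

**Proposition 5.3 (continuous responses prevent vanishing).** *Let $0$ be an isolated local minimax point with $f(0)=0$. Suppose that for every small $\epsilon>0$ there is $r\in(0,\epsilon]$ such that, for every $\eta>0$, some continuous map $y_\eta:\{|x|=r\}\to\{|y|\le\epsilon\}$ satisfies $f(x,y_\eta(x))\ge-\eta$. Then $0$ is essential. The hypothesis holds if $0$ is a local saddle, or if $f$ is concave in $y$ near $0$.*

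The proof adapts the linking argument of critical point theory (Rabinowitz, 1986). For local saddles, the conclusion is in substance the local linking theorem of Liu (1989).

We now determine when the Hessian alone guarantees survival. Put $L=C(I-B^\dagger B)$. A stationary point of a quadratic game is local minimax iff $B\preceq0$ and $S$ is positive semidefinite on $\ker L^\top$ (Zhang et al., 2022, Theorem 4.1). The same matrices enter our answer.

**Theorem 5.4 (Hessians that guarantee a surviving stationary point).** *Let $H$ be a symmetric matrix with $B\preceq0$, and consider the conditions*
$$
\text{(i) } n=1;\qquad \text{(ii) } \det B\ne0;\qquad \text{(iii) } \det H\ne0;\qquad \text{(iv) } S\text{ is positive definite on }\ker L^\top .
$$

1. *If one of them holds, every isolated local minimax point with Hessian $H$, in any $\mathcal C^2$ game, is essential.*
2. *If none holds, there is a $\mathcal C^\infty$ game $f$ with an isolated local minimax point at $0$ and $\nabla^2f(0)=H$, together with a linear function $\ell$ and a neighborhood $U$ of $0$, such that $f+t\ell$ has no stationary point in $U$ for any $t>0$. Unless $L=0$ and $S$ is invertible, $f$ can be taken to be a polynomial.*

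In particular, Example 5.1 has the smallest possible number of variables.

## 6 Consequences for algorithms

Zhang et al. (2022, Proposition 5.9) exhibited a degenerate local minimax point at which gradient descent ascent fails, while extra-gradient and optimistic methods succeed with suitable steps. Our results give obstructions that do not depend on the form of the update.

**Definition 6.1 (continuous algorithm).** Fix $f$ and $k\ge2$. A *continuous algorithm* has an open set $W\subseteq\mathbb R^D$ of states. To each game $f+h$, with $h\in\mathcal C_c^\infty$ small in the $\mathcal C^k$ norm, it assigns an update $F_h:W\to\mathbb R^D$ and an output $\pi_h:W\to\mathbb R^d$. Both are jointly continuous in $(h,w)$ for that norm. The algorithm is *stable at $z^*$* if $F_0$ has an asymptotically stable fixed point $w^*$ with $\pi_0(w^*)=z^*$.

**Theorem 6.2 (limits of continuous algorithms).** *Suppose that a continuous algorithm is stable at $z^*$.*

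1. *Let $f$ and $z^*$ be as in Theorem 4.2. There are neighborhoods $U$ of $z^*$ and $W_0$ of $w^*$, and arbitrarily small $h$, such that $f+h$ has no local minimax point in $U$, while every orbit of $F_h$ starting in $W_0$ has all its outputs in $U$.*
2. *Let $z^*=0$, with $f$ as in Example 5.1 or Theorem 5.4(2). There are arbitrarily small $h$ for which $F_h$ has a fixed point whose output is not stationary for $f+h$.*

For gradient descent ascent, its momentum variants, the optimistic method and extra-gradient, all fixed points output stationary points. (For extra-gradient, take the half step as the output.) Hence none of these methods is asymptotically stable at the solution of Example 5.1, for any positive constant step sizes and with either simultaneous or alternating updates.

Attraction to non-minimax points was already observed for two-timescale extra-gradient (Chae et al., 2023; Hu and Simchi-Levi, 2026). Part 1 shows that trapping away from solutions accompanies every continuous method that stabilizes such a degenerate point. There is no conflict with Chen et al. (2026). Their method attracts a neighborhood of every isolated local minimax point, but it uses comparisons and growing memory, and so lies outside Definition 6.1.

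## 7 Conclusion

An isolated local minimax point persists exactly when the follower's Hessian is negative definite, and the follower's smallest curvature is its radius. A degenerate point can always be removed, and in some games it takes all nearby stationary points with it. Enlarging the solution concept to local robust points adds no isolated persistent solutions beyond minimax and maximin points.

Three questions remain open. We do not know whether Theorem 4.2 holds for all $\mathcal C^\infty$ games; our proof needs analyticity only when $H\preceq0$ and $\dim\ker H\ge2$. We have not determined the list in Theorem 5.4 for analytic games, where it could differ only for $L=0$ and invertible $S$. Finally, we have not treated solutions on the boundary of a constraint set.

## A Proofs in Section 3

The first lemma uses a standard logarithmic cutoff.

**Lemma A.1 (changing a Hessian without creating stationary points).** *Let $z_0$ be a stationary point of $f\in\mathcal C^2$ with Hessian $H$. Let $E$ be symmetric, with $H+sE$ invertible for all $s\in[0,1]$. For every $\eta>0$ there is $h\in\mathcal C^\infty$, supported within distance $\eta$ of $z_0$, such that:*

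- *$|\nabla h|\le\eta$ and $\|\nabla^2h\|\le\|E\|+\eta$ everywhere;*
- *$f+h$ has the same stationary points as $f$, and has Hessian $H+E$ at $z_0$.*

*Proof.* Take $z_0=0$, and let $\sigma>0$ bound the singular values of all $H+sE$ from below. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $N\ge1$ and $r>0$, put
$$
\theta(z)=\chi\big(N^{-1}\log(r/|z|)\big),\qquad \theta(0)=1,\qquad h(z)=\tfrac12\theta(z)\,z^\top Ez .
$$
Then $h=0$ for $|z|\ge r$, and $h=\frac12z^\top Ez$ near $0$. With constants independent of $r$ and $N$, we have $|\nabla\theta|=O(1/(N|z|))$ and $\|\nabla^2\theta\|=O(1/(N|z|^2))$. Thus
$$
\nabla h=\theta Ez+O(|z|/N),\qquad \nabla^2h=\theta E+O(1/N).
$$
Since $\nabla f=Hz+o(|z|)$, taking $N$ large and $r$ small gives $|\nabla(f+h)|\ge\sigma|z|/2$ on $|z|\le r$, as well as the stated bounds. ∎

In particular, we can make any sufficiently small change to an invertible Hessian at arbitrarily small cost.

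### A.1 Proof of Theorem 3.2

**Step 1: reduction to finitely many points.** Choose $\rho'\in(0,\rho)$ with $\kappa_{\mathcal T}<\rho'$ at all stationary points in $K$. By polynomial approximation, Sard's theorem and a cutoff, an arbitrarily $\mathcal C^2$-small change makes $f$ smooth near $K$, with invertible Hessian at each stationary point in $K$. There are then finitely many such points, and by compactness they still satisfy $\kappa_{\mathcal T}<\rho'$.

All further changes take place in disjoint small balls around these points and preserve the stationary set. Being a $\mathcal T$-point is a local property, so we treat one point, placed at $0$.

Let $e$ and $v$ be unit vectors with $Ae=\alpha e$ and $Bv=-\beta v$. We also regard them as vectors in $\mathbb R^d$. After a small change of the Hessian by Lemma A.1, we may assume
$$
\alpha\ne0,\qquad\beta\ne0,\qquad Cv\ne0,\qquad C^\top e\ne0,\qquad\kappa_{\mathcal T}<\rho'.
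$$
If $0$ is now not a $\mathcal T$-point, we leave it alone. Otherwise we proceed as follows.

**Step 2: minimax, maximin and saddle points.** If $0$ is local minimax, then $\beta>0$. Also $S\succ0$, because $S\succeq0$ and $H$ is invertible. Block inversion gives
$$
v^\top H^{-1}v=-\frac1\beta+\frac{(Cv)^\top S^{-1}Cv}{\beta^2}>-\frac1\beta .
$$
Hence $\det(H+svv^\top)=(1+s\,v^\top H^{-1}v)\det H$ is non-zero for $0\le s\le\beta+\tau$, if $\tau>0$ is small. Apply Lemma A.1 with $E=(\beta+\tau)vv^\top$. The new $B$ has the eigenvalue $\tau>0$, so $0$ is no longer local minimax.

A local maximin point is removed symmetrically, with $E=-(\alpha+\tau)ee^\top$. A local saddle is of both types, and we use the cheaper of the two changes.

**Step 3: making $\alpha$ and $\beta$ negative at an LRP.** If exactly one of $\alpha,\beta$ is positive, the LRP is local minimax or local maximin, and Step 2 makes both negative.

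If both are positive, let $E_0=\beta vv^\top-\alpha ee^\top$. For $s\in[0,1]$, the diagonal blocks of $H+sE_0$ satisfy $A_s\succeq0\succeq B_s$. A kernel vector $(\xi,\zeta)$ of $H+sE_0$ satisfies $\xi^\top A_s\xi-\zeta^\top B_s\zeta=0$. It follows that $A_s\xi=0$ and $B_s\zeta=0$, and then that $C\zeta=0$ and $C^\top\xi=0$. Since $\ker A_s\subseteq\mathbb Re$ and $\ker B_s\subseteq\mathbb Rv$, we get $\xi=\zeta=0$. Lemma A.1 therefore applies to $E=(1+\tau)E_0$ for small $\tau>0$. It makes $\alpha$ and $\beta$ negative, and $\|E\|=(1+\tau)\kappa_{\mathcal T}$.

**Step 4: removing an LRP with $\alpha,\beta<0$.** Let $\mathcal B$ be the unit ball of the norm chosen on $\mathbb R^m$. The convex function $B\mapsto\max_{y\in\mathcal B}y^\top By$ is differentiable almost everywhere, and $yy^\top$ is a subgradient for each maximizer $y$. After a small change of $B$, the maximizers are therefore exactly $\pm y_0$. Here $y_0\ne0$, because $\beta<0$. After a small change of $C$ we also have $Cy_0\ne0$.

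Let $P$ be the cubic Taylor term of $f(0,\cdot)$. We may assume $P(y_0)\ne0$ by adding a small multiple of $(y_0^\top y)^3$ times a cutoff. This creates no stationary point, since $|\nabla f|$ is at least a constant times $|z|$ near $0$. Choose the sign of $y_0$ so that $P(y_0)>0$. Uniformly on $\mathcal B$,
$$
\epsilon^{-2}\big(f(0,\epsilon y)-f(0)\big)=\tfrac12y^\top By+\epsilon P(y)+O(\epsilon^2).
$$
As $\epsilon\downarrow0$, the maximizers of this function approach $\{y_0,-y_0\}$. A point $y$ near $-y_0$ has a smaller value than $-y$, so all maximizers approach $y_0$. At each of them, $\partial_xf(0,\epsilon y)=\epsilon(Cy_0+o(1))$.

By Danskin's theorem (Danskin, 1966), the directional derivative of $\bar f_\epsilon$ at $0$ along $-Cy_0$ is $-\epsilon(|Cy_0|^2+o(1))<0$. So $0$ does not locally minimize $\bar f_\epsilon$ for any small $\epsilon>0$. It does not locally minimize $\bar f_0$ either, because $\alpha<0$. Thus $0$ is not an LRP.

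At each point, at most one change has a Hessian that is not arbitrarily small, and its norm can be kept below $\rho'$. All changes have arbitrarily small gradient. Their sum satisfies (2.1). ∎

### A.2 Proof of Theorem 3.1

At a $\mathcal T$-point we have $\kappa_{\mathcal T}\ge0$. Theorem 3.2, applied to a ball containing no other stationary point, shows that $z^*$ withstands no $\rho>\kappa_{\mathcal T}(z^*)$.

For the lower bound, first let $z^*=0$ be local minimax and let $0<\rho<\beta$. Choose closed balls $X,Y$ centered at $0$ such that $X\times Y\subseteq U$ contains no other stationary point and $\partial^2_{yy}f\prec-\rho I$ on $X\times Y$. After shrinking $X$, the unique maximizer of $f(x,\cdot)$ over $Y$ is interior for all $x\in X$. Then $\varphi(x)=\max_Yf(x,\cdot)$ is the total function.

The origin locally minimizes $\varphi$, and each critical point of $\varphi$ gives a stationary point of $f$. After shrinking $X$ again, $0$ is the only minimizer of $\varphi$ on $X$. Therefore
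$$
\min_{x\in X}\Big(\varphi(x)-\max_{\partial Y}f(x,\cdot)\Big)>0,\qquad \min_{\partial X}\varphi>\varphi(0).
$$

Let $h$ satisfy (2.1), normalized by $h(0)=0$. For small $\delta$, the function $h$ is uniformly small on $X\times Y$, so both inequalities also hold for $g=f+h$. Moreover, $\partial^2_{yy}g\prec0$ there. Hence $\max_Yg(x,\cdot)$ is the total function of $g$, and it has an interior minimizer. Proposition 2.2(3) gives a local minimax point of $g$ in $U$.

The maximin case is symmetric. If $\rho<\min\{\alpha,\beta\}$, we can also arrange $\partial^2_{xx}g\succ0$ on $X\times Y$, so the point just found is a local saddle. Finally, an LRP is local minimax if $\beta>0$ and local maximin if $\alpha>0$. Its LRP-radius is thus at least $\max\{\alpha,\beta,0\}$. ∎

## B Proofs in Section 4

Call a game *clean* on a compact set $K$ if, at each of its stationary points in $K$, one of the following holds:

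- $B$ has a positive eigenvalue;
- $B\prec0$ and $S$ has a negative eigenvalue.

A clean game has no local minimax point in $K$, by Proposition 2.2. By compactness, cleanness is an open condition in $\mathcal C^2(K)$. We call the vectors of $\{0\}\times\mathbb R^m$ *vertical*.

**Lemma B.1 (turning the follower's subspace).** *Let $0$ be an isolated stationary point of a smooth game $g$. Suppose that $H$ has a positive eigenvalue and $B$ is not negative definite there. Then there are arbitrarily $\mathcal C^k$-small smooth perturbations, supported near $0$, that preserve the stationary set and give $B$ a positive eigenvalue at $0$.*

*Proof.* Choose a vertical unit vector $v$ with $v^\top Hv\ge0$. Choose $w$ with $w^\top Hw>0$, with its sign such that $v^\top Hw\ge0$. For $s>0$, the map $\Phi_s=I+swv^\top$ satisfies $(\Phi_sv)^\top H\Phi_sv>0$.

Let $\chi$ be a cutoff equal to $1$ near $0$, supported in a ball containing no other stationary point. Consider $g+\chi\,(g\circ\Phi_s-g)$ for small $s$. In a fixed neighborhood of $0$ it equals $g\circ\Phi_s$, whose only stationary point there is $0$. On the rest of the support, $|\nabla g|$ is bounded below, so no stationary point appears. ∎

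We use standard facts about globally subanalytic sets, called *definable* below (van den Dries and Miller, 1996, Section 4). Analytic functions restricted to compact balls are definable. Definable sets have finite cylindrical decompositions into $\mathcal C^1$ cells and admit definable selections. Definable functions of one variable are piecewise $\mathcal C^1$.

### B.1 Proof of Theorem 4.2

Take $z^*=0$ and $f(0)=0$. Choose $K$ so that $f$ is analytic near $2K$ and has no other stationary point in $2K$. It suffices to approximate $f$ in $\mathcal C^k(K)$ by smooth clean games, since the perturbation can then be approximated by a polynomial.

If $H$ has a positive eigenvalue, Lemma B.1 finishes the proof. Otherwise $H\preceq0$. Since $B$ is not negative definite, $\ker H$ then contains a vertical unit vector $v$.

**The case $\dim\ker H=1$.** Write $z=sv+w$ with $w\perp v$. The Hessian in $w$ is negative definite, so we may solve $\partial_wf=0$ for $w(s)$ near $0$. Let $\varphi(s)=f(sv+w(s))$. By isolation, $\varphi'(s)\ne0$ for small $s\ne0$. For small $t>0$, perturb as follows.

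- If $s\varphi'(s)>0$ on both sides of $0$, add $ts^2$. The origin remains the only stationary point in $K$, and $B$ acquires a positive eigenvalue.
- If $s\varphi'(s)<0$ on both sides, add $-ts^2$. The origin remains the only stationary point in $K$, and $H$ becomes negative definite.
- Otherwise $\varphi'$ has one sign. Adding $ts$ or $-ts$, according to that sign, removes all stationary points from $K$.

Each resulting game is clean.

**The case $\dim\ker H\ge2$.** We may assume that $\ker H$ also contains a non-vertical vector. If it does not, take a unit vector $v'\in\ker H$ orthogonal to $v$ and a non-zero $e\in\mathbb R^n\times\{0\}$. Replace $f$ by $f\circ(I-sev'^\top)$ with $s\neq 0$ small. The new kernel contains $v$ and $v'+se$.

For $0<t<1$, put
$$
g_t=f+\tfrac t2|x|^2,\qquad Z_t=\{z\in K:\nabla g_t(z)=0\}.
$$
At the origin, the Hessian of $g_t$ has a positive eigenvalue, and its block $B$ is singular. Since $0$ is the only stationary point of $f$ in $K$,
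$$
Z_t\cap\{x=0\}=\{0\},\qquad \max_{z\in Z_t}|z|\to0\quad\text{as }t\downarrow0. \tag{B.1}
$$

*Step 1: the origin is isolated in $Z_t$ for all but finitely many $t$.* Consider the definable set of those $t$ for which some $z\in Z_t\setminus\{0\}$ has $g_t(z)=0$. If it were infinite, we could select such points as a $\mathcal C^1$ curve $z(t)$ on an interval. Differentiating $g_t(z(t))=0$ would give $x(t)=0$, contradicting (B.1).

Call all other $t$ *good*. The function $g_t$ is constant on each cell of $Z_t$, so it takes finitely many values on $Z_t$. All points of $Z_t$ near the origin thus have value $0$, and for good $t$ the origin is isolated in $Z_t$. For good $t$, the set $Z_t\setminus\{0\}$ is therefore compact. By (B.1) there is $r(t)>0$ such that $|x|>r(t)$ on this set.

*Step 2: branches of solutions move inward.* For $u\in\mathbb R^d$, let
$$
\mathcal E_u=\{(t,z)\in(0,1)\times\operatorname{int}K:\ \nabla g_t(z)=u,\ B(z)\prec0,\ S(z)+tI\succ0\},
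$$
where $B(z)$ and $S(z)$ are computed from $f$. At these points $\nabla^2g_t$ is invertible. For fixed $(u,t)$, the set of such $z$ is thus discrete and definable, hence finite.

Take a cylindrical cell decomposition of $\{(u,t,z):(t,z)\in\mathcal E_u\}$, with the variables in this order. Each cell is the graph of a continuous map over a cell of $(u,t)$-space. At fixed $u$, the slice of the latter cell is empty, a point, or an open interval. Call these points and the endpoints of these intervals *exceptional for $u$*. Their number is at most some $N$ independent of $u$.

Suppose that $[t',t'']\subset(0,1)$ contains no exceptional value. Then every point of $\mathcal E_u$ at time $t''$ lies on a continuous branch $z(t)$ of $\mathcal E_u$ defined on all of $[t',t'']$. By the implicit function theorem the branch is $\mathcal C^1$, with $\nabla^2g_t\,\dot z=-(x,0)$. Block inversion gives
$$
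\frac{d}{dt}|x(t)|^2=-2\,x^\top(S+tI)^{-1}x\le0. \tag{B.2}
$$

*Step 3: choosing the scale.* Take an arbitrarily small good $t_0$, with $Z_t\subset\operatorname{int}K$ for all $t\le t_0$. By (B.1) we can choose good values $t_0>t_1>\dots>t_{2N+1}>0$ such that
$$
|x|<r(t_j)\quad\text{on }Z_{t_{j+1}},\qquad j=0,\dots,2N.
$$
By Sard's theorem there are $u_i\to0$ that are regular values of all the maps $\nabla g_{t_j}$.

Each exceptional value lies in at most two of the $2N+1$ intervals $[t_{j+1},t_j]$. For each $i$, one of these intervals therefore contains no value exceptional for $u_i$. Passing to a subsequence, we may assume that its index $j$ does not depend on $i$.

Write $t=t_j$ and $r=r(t_j)$. By compactness, for large $i$ every solution in $K$ of $\nabla g_{t_{j+1}}=u_i$ has $|x|<r$. Now (B.2) yields
$$
(t,z)\in\mathcal E_{u_i}\ \Longrightarrow\ |x|<r. \tag{B.3}
$$

*Step 4: assembling the perturbation.* Let $\psi$ be a smooth function with compact support in $\operatorname{int}K\cap\{|x|>r\}$, equal to $1$ on an open neighborhood $V$ of $Z_t\setminus\{0\}$. For large $i$, put $G=g_t-\psi\,u_i^\top z$.

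On $\operatorname{supp}\psi\setminus V$, the norm $|\nabla g_t|$ is bounded below. So every non-zero stationary point of $G$ in $K$ lies in $V$ and solves $\nabla g_t=u_i$. These points have invertible Hessians and are finite in number.

If such a point has $B\prec0$, its Schur complement is invertible and, by (B.3), not positive definite. It therefore has a negative eigenvalue. If such a point $(x_0,y_0)$ has a singular $B\preceq0$, add a small positive multiple of $|y-y_0|^2$ times a cutoff. This gives $B$ a positive eigenvalue, and it preserves the stationary set because the Hessian is invertible.

Near the origin $G=g_t$, and we apply Lemma B.1 there. The resulting game is clean on $K$. Choosing $t_0$ small, then $i$ large, and then the local corrections small makes it as $\mathcal C^k$-close to $f$ as we wish. ∎

## C Proofs in Section 5

### C.1 Proof of Proposition 5.3

Let $K=\{|z|\le3R\}\subseteq U$ contain no other stationary point, with $f\le0$ on $K\cap\{x=0\}$. Let $c>0$ be the minimum of $|\nabla f|$ on $R\le|z|\le3R$. Choose a small $\epsilon<R/2$ with $|f|\le cR/4$ on $|z|\le2\epsilon$, and take $r$ from the hypothesis.

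Let $c'>0$ be the minimum of $|\nabla f|$ on $K\cap\{|x|\ge r/2\}$, and set $\eta=c'r/8$. Extend $y_\eta$ continuously to $X=\{|x|\le r\}$ with $|y_\eta|\le\epsilon$, and put $\sigma(x)=(x,y_\eta(x))$. Choose $\delta>0$ with
$$
\delta\le\tfrac12\min\{c,c'\},\qquad 6R\delta<\min\{cR/4,\ c'r/8\}.
$$

Suppose that $g=f+h$ has no stationary point in $K$, where $h(0)=0$ and $|\nabla h|\le\delta$. Then $|h|\le3R\delta$ on $K$, so $g\le3R\delta$ on $K\cap\{x=0\}$.

Let $\Psi_\tau$ be the flow of $\chi\nabla g$, where $\chi\ge0$ is a smooth cutoff supported in $K$ and equal to $1$ on $|z|\le2R$. The flow preserves $K$. Along a trajectory, $g$ increases by the integral of $|\nabla g|$ with respect to arc length.

A trajectory starting in $\sigma(\partial X)$ never meets $\{x=0\}$. To get there it would travel a length of at least $r/2$ inside $\{|x|\ge r/2\}$. Afterwards we would have $g\ge-\eta-3R\delta+c'r/4>3R\delta$, which is impossible on $K\cap\{x=0\}$.

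On $K$, the function $g$ is bounded and $|\nabla g|$ is bounded away from zero. Hence by some common time $T$, every trajectory from $\sigma(X)$ has reached $|z|=2R$. It has then crossed the annulus $R\le|z|\le2R$, so at time $T$,
$$
g\ge-cR/4-3R\delta+cR/2>3R\delta .
$$
The $x$-component of $\Psi_T\circ\sigma$ thus has no zero in $X$. But it is homotopic to the identity of $X$ through maps with no zero on $\partial X$, so it has Brouwer degree one. This contradiction shows that $0$ is essential.

For a local saddle, take $y_\eta=0$. If $f$ is concave in $y$, choose $r$ by Proposition 2.2(2), and let $y_\eta(x)$ maximize $f(x,y)-\eta|y|^2/\epsilon^2$ over $|y|\le\epsilon$. The maximizer is unique, hence continuous in $x$, and $f(x,y_\eta(x))\ge-\eta$. ∎

### C.2 Proof of Theorem 5.4(1)

Place the point at $0$, with $f(0)=0$. Under (iii), $\nabla f$ has local degree $\pm1$, so every uniformly close continuous vector field has a zero nearby. In the other cases we apply Proposition 5.3.

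Under (i), the sphere $\{|x|=r\}$ has two points, so the responses of Proposition 2.2(2) form a continuous map. Under (ii), use the response $y(x)$ of Proposition 2.2(3). Under (iv), take $y=-B^\dagger C^\top x+\lambda L^\top x$, a variant of the response used for quadratic games by Zhang et al. (2022). Then
$$
z^\top Hz=x^\top Sx+2\lambda|L^\top x|^2 .
$$
By (iv) and compactness of the unit sphere, this form is positive definite for large $\lambda$. Hence $f(x,y)\ge0$ for small $x$. ∎

### C.3 Proof of Theorem 5.4(2)

**A normal form.** By Proposition 2.2(2), invertible linear maps $(x,y)\mapsto(M_1x,M_2y+M_3x)$ preserve local minimax points. They also preserve stationary points and the linearity of $\ell$.

The substitution $y\mapsto y-B^\dagger C^\top x$ turns $z^\top Hz$ into $x^\top Sx+2x^\top Ly+y^\top By$. Choose coordinates $x=(p,\xi)$ and $y=(q,\zeta,w)$ such that
$$
\ker L^\top=\{p=0\},\qquad x^\top Ly=p^\top q,\qquad \tfrac12y^\top By=-|w|^2 .
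$$
Shifting $q$ by a linear function of $x$ absorbs all terms of $x^\top Sx$ that involve $p$. We may thus assume
$$
\tfrac12z^\top Hz=Q(\xi)+p^\top q-|w|^2,\qquad Q(\xi)=\sum_j\sigma_j\xi_j^2,\qquad\sigma_j\in\{0,\pm1\},
$$
where $Q$ represents the restriction of $S/2$ to $\ker L^\top$. The failure of (i)–(iv) means the following:

- $n\ge2$;
- $(q,\zeta)$ has at least one coordinate;
- $Q$ is degenerate or $\zeta$ has at least one coordinate;
- some $\sigma_j\le0$.

In each case below, $s$ is one chosen coordinate of $(q,\zeta)$, and $\zeta'$ collects the coordinates of $\zeta$ other than $s$. We set $f=f_0-|w|^2-|\zeta'|^4$. All stationary points then have $w=0$ and $\zeta'=0$, and so do all the responses we use. It suffices to describe $f_0$, which will agree with $Q(\xi)+p^\top q$ to second order.

**A test for local minimax points.** Suppose that $f(0,y)\le0=f(0)$ near $0$. Suppose also that each neighborhood of $0$ contains points $y_1^\pm,\dots,y_n^\pm$ such that $f(0,y_j^\pm)=0$ and $\partial_xf(0,y_j^\pm)$ is a positive multiple of $\pm b_j$, for some basis $(b_j)$. Then
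$$
\max_{j,\pm}f(x,y_j^\pm)\ge c|x|-O(|x|^2)\qquad\text{for some }c>0,
$$
so $0$ is local minimax. This is a case of Theorem 3.14 of Zhang et al. (2022). The required points exist if $f(0,\cdot)$ vanishes on a subspace on which the components of $\partial_xf(0,\cdot)$ are linearly independent odd polynomials.

**Case 1: $Q$ is degenerate.** Write $x=(p,\xi)=(x_1,\dots,x_n)$, where $x_n$ is a coordinate of $\xi$ that does not occur in $Q$. Let $s$ be the first coordinate of $(q,\zeta)$. Put
$$
f_0=Q(\xi)+p^\top q+\sum_{j<n}x_js^{2j+1}+x_ns^{2n+3}+x_n|x|^2,\qquad \ell=x_n .
$$
The test applies on the $s$-axis.

The derivative $\partial_{x_1}f_0$ equals $s+s^3+2x_1x_n$ if $L\ne0$, and $2\sigma_1x_1+s^3+2x_1x_n$ if $L=0$. If it vanishes at a point with $|z|\le1/18$, then $|s|^3\le3|x|$, and hence $|s|^{2n+3}\le|s|^7\le|x|^2/2$. At such a point,
$$
\partial_{x_n}(f+t\ell)=s^{2n+3}+|x|^2+2x_n^2+t\ge\tfrac12|x|^2+t .
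$$
So there is no stationary point in this ball for $t>0$. For $t=0$, stationarity forces $x=0$, then $s=0$, and then $q=0$.

In the remaining cases $Q$ is non-degenerate. We may take $\sigma_1=-1$ and $s=\zeta_1$, and we set $\ell=s$.

**Case 2: $Q$ is non-degenerate and $L\ne0$.** With $e_1$ the first coordinate vector, put
$$
f_0=Q(\xi-s^2e_1)+s^5+p^\top q+\sum_j\xi_jq_1^{2j+1}.
$$
At $x=0$ this equals $-s^4+s^5$, which is non-positive near $0$. The test applies on the $q$-subspace.

At a stationary point of $f+t\ell$, the derivatives in $p$, $\xi$ and $s$ give in turn $q=0$, $\xi=s^2e_1$ and $5s^4+t=0$. This is impossible for $t>0$. For $t=0$ it gives $s=0$ and $\xi=0$, and the derivative in $q$ gives $p=0$.

**Case 3: $Q$ is non-degenerate and $L=0$.** Here $\xi=x$. We choose smooth periodic curves $u_\pm:\mathbb R\to\mathbb R^n$ with
$$
Q(u_+)\le-1,\qquad Q(u_-)\le1,
$$
such that one of them attains equality at all the points $\pm b_1,\dots,\pm b_n$, for some basis $(b_j)$.

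- If $Q$ is negative definite, let $u_-=0$, and let $u_+$ visit such points on the sphere $\{Q=-1\}$. This sphere is connected because $n\ge2$.
- If $Q$ is indefinite, let $u_+=e_1$. Choose the basis in $\{Q=1\}$, and let $u_-$ run back and forth along the segments from $0$ to each $\pm b_j$.

Let $\omega(s)=e^{-1/s^2}$ with $\omega(0)=0$. Define $\gamma(s)=\omega(s)u_\pm(1/s)$ for $\pm s>0$, with $\gamma(0)=0$, and define $\varphi(s)=\operatorname{sgn}(s)\,\omega(s)^2$. Both $\gamma$ and $\varphi$ are smooth, and all their derivatives vanish at $0$. Put
$$
f_0=Q(x-\gamma(s))+\varphi(s).
$$

Then $f_0(0,s)=\omega(s)^2\big(Q(u_\pm(1/s))\pm1\big)\le0$. Equality holds whenever the distinguished curve visits one of the points $\pm b_j$, and each point is visited for arbitrarily small $|s|$. At these visits $\partial_xf_0(0,s)=\mp\omega(s)\nabla Q(b_j)$. The vectors $\nabla Q(b_j)$ form a basis, so the test applies.

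Finally, stationarity of $f+t\ell$ requires $x=\gamma(s)$ and $\varphi'(s)+t=0$. Since $\varphi'(0)=0$ and $\varphi'(s)>0$ for $s\ne0$, the origin is the only solution for $t=0$, and there is none for $t>0$. ∎

## D Proofs in Section 6

We use the following theorem of Horn (1970, Theorem 6). Let $D_0\subseteq D_1\subseteq D_2$ be convex subsets of a Banach space, with $D_0,D_2$ compact and $D_1$ relatively open in $D_2$. Let $F$ map $D_2$ continuously into the space. Suppose that for some $M\ge1$,
$$
F^j(D_1)\subseteq D_2\quad(1\le j<M),\qquad F^j(D_1)\subseteq D_0\quad(M\le j<2M).
$$
Then $F$ has a fixed point in $D_0$.

### D.1 Proof of Theorem 6.2

Multiply the perturbations from Theorem 4.2, Example 5.1 or Theorem 5.4(2) by a fixed cutoff. This gives an open ball $U$ around $z^*$ and arbitrarily $\mathcal C^k$-small $h\in\mathcal C_c^\infty$ such that $f+h$ has no local minimax point in $U$ (for part 1), or no stationary point in $U$ (for part 2).

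Choose a closed ball $D_2\subset W$ centered at $w^*$ with $\pi_0(D_2)\subset U$. By asymptotic stability there is a smaller concentric open ball $D_1$ such that $F_0^j(\overline{D_1})\subset\operatorname{int}D_2$ for all $j\ge0$, and $F_0^j\to w^*$ uniformly on $\overline{D_1}$. Choose a concentric closed ball $D_0\subset D_1$, and choose $M$ with $F_0^j(\overline{D_1})\subset\operatorname{int}D_0$ for all $j\ge M$.

By joint continuity and compactness, the inclusions with $j<2M$ also hold for $F_h$ when $h$ is small, and $\pi_h(D_2)\subset U$. Since $F_h^M(D_1)\subset D_1$, every orbit from $W_0=D_1$ stays in $D_2$. This proves part 1. Horn's theorem gives a fixed point of $F_h$ in $D_0$. Its output lies in $U$, which proves part 2. ∎
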